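\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eqp}{\stackrel{p}{\longrightarrow}}
\newcommand{\eql}{\stackrel{d}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Limit Theorems\\ for the Alloy-type Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the random energy model whose levels follow an equal-weight mixture of the laws $\NN(0,1)$ and $\NN(\sqrt n\,a,\sigma^2)$, $\sigma\ne1$. Molchanov and Panov found ranges of the inverse temperature in which the partition function satisfies the law of large numbers, the central limit theorem and, for $a\neq\sqrt2(1-\sigma)$, a stable limit theorem. We give a short self-contained proof of the three theorems in the same ranges, correcting a factor $1/2$ in the L\'evy measure of the stable limit. The three limits come from one Gaussian change of measure, taken with the exponents $1$, $2$ and the stable index $\alpha$. The phase diagram is read off from the graphs of two convex functions.

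\medskip\noindent
\emph{Keywords:} random energy model, normal mixtures, change of measure, stable distribution, phase transition.
\end{abstract}

\section{Introduction}

The subject of this paper is the behaviour, as $n\to\infty$, of the partition function
\begin{equation}\label{model}
\Sn(\beta)=\sum_{j=1}^{M}e^{\beta\sqrt n Z_j},\qquad M=\lfloor e^n\rfloor,\quad \beta>0.
\end{equation}
Here the $Z_j$ are independent with common law $\frac12\NN(0,1)+\frac12\NN(\sqrt n\,a,\sigma^2)$, and the parameters $a\in\R$ and $\sigma>0$, $\sigma\ne1$, are fixed.

With standard normal $Z_j$, the sum \eqref{model} is Derrida's random energy model \cite{Derrida}. Its fluctuations were determined by Bovier, Kurkova and L\"owe \cite{BKL}. Ben Arous, Bogachev and Molchanov \cite{BBM} treated more general random exponentials by the classical theory of triangular arrays, and Kabluchko \cite{K} applied the same method to sums of random products. The mixture, or alloy, model is due to Grabchak and Molchanov \cite{GM}, who computed its free energy.

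The limit laws for \eqref{model} were obtained by Molchanov and Panov \cite[Theorems 4.1--4.3]{MP}, whose proof is the only one known to us. It treats the three regimes separately. The law of large numbers rests on the von Bahr--Esseen inequality and a case analysis over four regions of $(a,\sigma)$, two of which are split further. The central limit theorem is reduced to that analysis through Lyapunov's condition. The stable limit uses the general convergence criterion for triangular arrays, which calls for the asymptotics of the tails and of two truncated moments of each component of the mixture.

Our aim is to replace all of this by one computation. We weight the law of a summand by its $p$th power, directly inside the characteristic function. For each component, the logarithm of the summand remains normal, with variance of order $n$. For $p=1,2$ and small $\beta$, this normal law escapes to $-\infty$, which gives the law of large numbers and the central limit theorem. For $p=\alpha$ it spreads out to a multiple of Lebesgue measure, which gives the stable law. No tail asymptotics, estimates of truncated moments, moment inequalities for sums or results on the classical model are needed. The outside tools are dominated convergence, L\'evy's continuity theorem and Slutsky's lemma.

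The ingredients themselves are old. Exponential change of measure is used to evaluate truncated moments in \cite[Section 5.1]{MP} and in \cite[Lemma 4]{K}, where it also explains the factor $1/2$ at a critical point. Replacing $z^M$ by $e^{M(z-1)}$ is the method of accompanying laws, and weighting by $x^2$ goes back to Kolmogorov's canonical formula; see \cite{GK} for both. Our case $p=1$ is in the spirit of the size-biasing argument of Lyons, Pemantle and Peres \cite{LPP}. What we add is to let $p$ vary, so that one identity handles all regimes and both components, and to locate the critical values by convexity.

Section~\ref{normal} states the identity, and Section~\ref{main} states the limit theorems. The proofs occupy Section~\ref{proofs}. Appendix~\ref{gap}, on which nothing else depends, applies the method to the values of $\beta$ lying strictly between the central limit range and the stable range.

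\section{An identity for normal exponentials}\label{normal}

Label the two components of the mixture by $(\mu_1,\sigma_1)=(0,1)$ and $(\mu_2,\sigma_2)=(a,\sigma)$, and put
\[
f_k(t)=\frac1t+\mu_k+\frac{\sigma_k^2t}{2},\qquad t>0,\quad k=1,2.
\]
The function $f_k$ is strictly convex and tends to $+\infty$ at both ends of $(0,\infty)$. It attains its minimum $m_k=\mu_k+\sqrt2\sigma_k$ at $t_k=\sqrt2/\sigma_k$. The difference of the two functions is affine:
\begin{equation}\label{diff}
f_2(t)-f_1(t)=a-(1-\sigma^2)\,t/2 .
\end{equation}

Let $\xi$ be standard normal. Given a convergent real sequence $h=h_n$, set
\[
T_n=e^{-\beta nh}\,\Sn(\beta),\qquad
W_k=\exp\bigl\{\beta n(\mu_k-h)+\beta\sigma_k\sqrt n\,\xi\bigr\}.
\]
Then $T_n$ is a sum of $M$ independent copies of a variable $W$ whose law is the average of the laws of $W_1$ and $W_2$. Since $M\sim e^n$, for any function $g$ we have
\begin{equation}\label{mix}
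\lim_{n\to\infty}M\,\E g(W)=\frac12\sum_{k=1,2}\ \lim_{n\to\infty}e^n\,\E g(W_k),
\end{equation}
provided that the limits on the right exist and are finite.

\begin{prop}\label{prop}
\textup{(i)} Let $p>0$, and let $g:(0,\infty)\to\mathbb C$ be a Borel function such that $G(y)=e^{-py}g(e^y)$ is bounded. Put $t=p\beta$ and $d=f_k(t)-h$. Then
\begin{equation}\label{key}
e^n\,\E g(W_k)=e^{ntd}\;\E\,G\Bigl(\beta n\bigl[d+tf_k'(t)\bigr]+\beta\sigma_k\sqrt n\,\xi\Bigr).
\end{equation}
In particular $e^n\E W_k^p=e^{ntd}$. If $f_k(t)<\lim h_n$, then both $e^n\E W_k^p$ and $e^n\E g(W_k)$ tend to $0$.

\smallskip
\textup{(ii)} Suppose that for each $k$ there is $p_k\in(0,2]$ with $e^n\E W_k^{p_k}=O(\sqrt n)$. Let $u\in\R$, let $\tau$ be a Borel function with $0\le\tau(x)\le x$, and put
\begin{equation}\label{g}
g(x)=e^{\ii ux}-1-\ii u\tau(x).
\end{equation}
Then
\begin{equation}\label{cf}
\E\exp\bigl\{\ii u\bigl(T_n-M\,\E\tau(W)\bigr)\bigr\}=\exp\bigl\{M\,\E g(W)\bigr\}+o(1),\qquad n\to\infty.
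\end{equation}
\end{prop}

The proof is in Section~\ref{proofprop}.

\section{Main results}\label{main}

The phase diagram is cut out by the three curves
\[
a_-=\frac{1-\sigma^2}{\sqrt2}\quad<\quad a_0=\sqrt2\,(1-\sigma)\quad<\quad a_+=\frac{1-\sigma^2}{\sqrt2\,\sigma}.
\]
Following \cite{MP}, define
\begin{equation}\label{bplus}
\beta^+=\begin{cases}
\sqrt2/\sigma,& a\ge a_+,\\
\beta_\circ:=2a/(1-\sigma^2),& a_-<a<a_+,\\
\sqrt2,& a\le a_-.
\end{cases}
\end{equation}

\begin{thm}[Law of large numbers]\label{lln}
If $0<\beta<\beta^+$, then
\[
\frac{\Sn(\beta)}{\E\Sn(\beta)}\eqp1,\qquad n\to\infty.
\]
\end{thm}

\begin{thm}[Central limit theorem]\label{clt}
If $0<\beta<\beta^+/2$, then
\[
\frac{\Sn(\beta)-\E\Sn(\beta)}{\sqrt{\Var\Sn(\beta)}}\eql\NN(0,1),\qquad n\to\infty.
\]
\end{thm}

For $\alpha\in(0,2)$, let $\Lambda_\alpha$ be the $\alpha$-stable law with characteristic function
\begin{equation}\label{Lambda}
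u\mapsto\exp\Bigl\{\frac{\alpha}{2\sqrt{2\pi}}\int_0^\infty\bigl(e^{\ii ux}-1-\ii ux\ind_{\{x\le1\}}\bigr)\,x^{-\alpha-1}\,dx\Bigr\}.
\end{equation}
Its L\'evy triplet is $(0,0,\nu)$ with $\nu((x,\infty))=x^{-\alpha}/(2\sqrt{2\pi})$. Put also
\[
\gamma_n(\beta)=(2n)^{-\beta/(2\sqrt2)}e^{\sqrt2\beta n}.
\]

\begin{thm}[Convergence to the stable distribution]\label{stable}
Let $a\ne a_0$, and define $\alpha$, $b_n$ and $\beta^\sharp$ as follows.

\smallskip
\textup{(i)} If $a<a_0$, let $\alpha=\sqrt2/\beta$, $b_n=\gamma_n(\beta)$ and
\[
\beta^\sharp=\begin{cases}\beta_\diamond/2,&\text{if $\sigma<1$ and $a>a_-$},\\ \sqrt2/2,&\text{otherwise},\end{cases}
\qquad
\beta_\diamond=\frac{\sqrt2-a-\sqrt{(\sqrt2-a)^2-2\sigma^2}}{\sigma^2}.
\]

\textup{(ii)} If $a>a_0$, let $\alpha=\sqrt2/(\beta\sigma)$, $b_n=e^{\beta an}\gamma_n(\beta\sigma)$ and
\[
\beta^\sharp=\begin{cases}\beta_*/2,&\text{if $\sigma>1$ and $a<a_+$},\\ \sqrt2/(2\sigma),&\text{otherwise},\end{cases}
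\qquad
\beta_*=\sqrt2\sigma+a-\sqrt{(\sqrt2\sigma+a)^2-2}.
\]
In both cases, for every $\beta>\beta^\sharp$,
\[
\frac{\Sn(\beta)-c_n}{b_n}\eql\Lambda_\alpha,\qquad n\to\infty,
\]
where $c_n=M\,\E\bigl[X\ind_{\{X\le b_n\}}\bigr]$ and $X=e^{\beta\sqrt nZ_1}$.
\end{thm}

The three theorems give the six zones of \cite[Figure 1]{MP}, listed in Table~\ref{zones}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clccc}
\hline
Zone & Parameters & $\beta^+$ & $2\beta^\sharp$ & $\alpha$\\
\hline
1 & $a>a_+$ & $\sqrt2/\sigma$ & $\sqrt2/\sigma$ & $\sqrt2/(\beta\sigma)$\\
2 & $\sigma>1$, $a_0<a<a_+$ & $\beta_\circ$ & $\beta_*$ & $\sqrt2/(\beta\sigma)$\\
3 & $\sigma>1$, $a_-<a<a_0$ & $\beta_\circ$ & $\sqrt2$ & $\sqrt2/\beta$\\
4 & $a<a_-$ & $\sqrt2$ & $\sqrt2$ & $\sqrt2/\beta$\\
5 & $\sigma<1$, $a_-<a<a_0$ & $\beta_\circ$ & $\beta_\diamond$ & $\sqrt2/\beta$\\
6 & $\sigma<1$, $a_0<a<a_+$ & $\beta_\circ$ & $\sqrt2/\sigma$ & $\sqrt2/(\beta\sigma)$\\
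\hline
\end{tabular}
\caption{The law of large numbers holds for $\beta<\beta^+$, the central limit theorem for $\beta<\beta^+/2$, and the $\alpha$-stable limit theorem for $\beta>\beta^\sharp$.}\label{zones}
\end{table}

\begin{rem}\label{constant}
Theorem 4.3 of \cite{MP} names as the limit the law $F_{\alpha,0}$ of the classical model, whose L\'evy measure is $2\nu$. With the normalisation $b_n$, the correct measure is $\nu$. The missing factor is the weight $1/2$ of the dominant component, and it does appear in the computation in \cite[Section 5.4]{MP}. To obtain exactly $F_{\alpha,0}$, divide by $2^{-1/\alpha}b_n$ instead of $b_n$ and add a suitable constant multiple of $b_n$ to $c_n$.
\end{rem}

\begin{rem}\label{critical}
The proof also shows that the ratios in Theorems~\ref{lln} and~\ref{clt} tend to $0$ in probability for $\beta>\beta^+$ and $\beta>\beta^+/2$, respectively. If $a\ne a_\pm$, their limits at $\beta=\beta^+$ and $\beta=\beta^+/2$ are $1/2$ and $\NN(0,1/2)$, as stated without proof in \cite[Remark 4.4]{MP}.
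\end{rem}

\section{Proofs}\label{proofs}

Throughout, $u\in\R$ is fixed and $C$ denotes a constant depending only on $u$.

\subsection{Proof of Proposition~\ref{prop}}\label{proofprop}

\textbf{1. Part (i).} Completing the square gives $\E[e^{c\xi}H(\xi)]=e^{c^2/2}\,\E H(\xi+c)$ for bounded Borel $H$. Apply this, with $c=t\sigma_k\sqrt n$, to
\[
g(W_k)=W_k^p\,G(\ln W_k)=e^{nt(\mu_k-h)}\,e^{c\xi}\,G(\ln W_k).
\]
After multiplication by $e^n$, the factor in front of the expectation is $e^{n+nt(\mu_k-h)+c^2/2}=e^{ntd}$. The shift by $c$ moves the mean of $\ln W_k$ to $\beta n(\mu_k+\sigma_k^2t-h)$. Since $\mu_k+\sigma_k^2t=f_k(t)+tf_k'(t)$, we get \eqref{key}. The other assertions follow by taking $G\equiv1$ and by the boundedness of $G$.

\medskip\noindent
\textbf{2. Part (ii).} Because $\ln W_k$ is normal with variance $n\beta^2\sigma_k^2$,
\begin{equation}\label{small}
M\bigl(\E W_k^{p_k/2}\bigr)^2=e^{-n(p_k\beta\sigma_k)^2/4}\,M\,\E W_k^{p_k}\to0.
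\end{equation}
Let $z=\E e^{\ii uW}$. As $p_k/2\le1$, we have $|e^{\ii ux}-1|\le\min(2,|u|x)\le Cx^{p_k/2}$, so \eqref{small} gives $M|z-1|^2\to0$. Both $z$ and $e^{z-1}$ lie in the closed unit disc, and $|e^w-1-w|\le|w|^2$ when $\operatorname{Re}w\le0$. Hence
\[
\bigl|z^M-e^{M(z-1)}\bigr|\le M\,|z-e^{z-1}|\le M|z-1|^2\to0.
\]
Multiplying by $e^{-\ii uM\E\tau(W)}$, which has modulus one, we obtain \eqref{cf}. \qed

\subsection{Proof of Theorems~\ref{lln} and~\ref{clt}}\label{prooflln}

Let $f=\max(f_1,f_2)$, and call $k$ \emph{active} at $t$ if $f_k(t)=f(t)$. The function $f$ is strictly convex and has a unique minimiser.

\medskip\noindent
\textbf{1. The minimiser of $f$ is $\beta^+$.} If $k$ is active at $t_k$, then $t_k$ minimises $f$, because $f\ge f_k\ge f_k(t_k)$. By \eqref{diff}, this happens for $k=2$ exactly when $a\ge a_+$, and for $k=1$ exactly when $a\le a_-$. In the remaining case both indices are active at the minimiser: if only $k$ were, the minimiser would be a local minimum point of $f_k$, and $k$ would be active at $t_k$. So the minimiser is the zero $\beta_\circ$ of \eqref{diff}. This agrees with \eqref{bplus}.

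If $k$ is active at $t\ne\beta^+$, then $f_k(t)=f(t)>f(\beta^+)\ge f_k(\beta^+)$. By convexity,
\begin{equation}\label{sign}
f_k'(t)\ \text{ has the sign of }\ t-\beta^+ .
\end{equation}

\noindent
\textbf{2. Passage to the limit.} Take $p=1$, $\tau(x)=0$ for Theorem~\ref{lln}, and $p=2$, $\tau(x)=x$ for Theorem~\ref{clt}. With $g$ as in \eqref{g}, the function $G(y)=e^{-py}g(e^y)$ is bounded, and
\[
G(-\infty)=(\ii u)^p/p!,\qquad G(+\infty)=0.
\]
Put $t=p\beta$ and $h=f(t)$. By Proposition~\ref{prop}(i), if $k$ is not active at $t$, then $e^n\E W_k^p$ and $e^n\E g(W_k)$ tend to $0$. If $k$ is active, then $d=0$. Hence $e^n\E W_k^p=1$ and, by bounded convergence,
\[
e^n\,\E g(W_k)=\E\,G\bigl(\beta ntf_k'(t)+\beta\sigma_k\sqrt n\,\xi\bigr)\to\theta_k\,(\ii u)^p/p!,
\]
where $\theta_k$ equals $1$, $1/2$ or $0$ according as $f_k'(t)$ is negative, zero or positive. Let $\theta$ be the average of $\theta_k$ over the active indices, and let $\kappa$ be half their number. By \eqref{mix},
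\[
M\,\E W^p\to\kappa>0,\qquad M\,\E g(W)\to\kappa\theta\,(\ii u)^p/p!.
\]

Now apply Proposition~\ref{prop}(ii) with $p_1=p_2=p$, and the continuity theorem. For $p=1$ we get $T_n\eqp\kappa\theta$, while $\E T_n\to\kappa$. For $p=2$ we get $T_n-\E T_n\eql\NN(0,\kappa\theta)$, while $\Var T_n=M\,\E W^2-M(\E W)^2\to\kappa$ by \eqref{small}. Thus the ratios in the two theorems converge to $\theta$ and to $\NN(0,\theta)$. If $t<\beta^+$, then $\theta=1$ by \eqref{sign}, and both theorems follow. \qed

\medskip\noindent
\emph{Proof of Remark~\ref{critical}.} If $t>\beta^+$, then $\theta=0$ by \eqref{sign}. Let $t=\beta^+$. If $a>a_+$ or $a<a_-$, only one index $k$ is active and $t=t_k$, so $\theta=1/2$. If $a_-<a<a_+$, both indices are active. The function \eqref{diff} is then positive at $t_1$ and negative at $t_2$, so $\beta_\circ$ lies strictly between $t_1$ and $t_2$. Hence $\{\theta_1,\theta_2\}=\{0,1\}$, and again $\theta=1/2$. \qed

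\subsection{Proof of Theorem~\ref{stable}}\label{proofstable}

Let $(k,l)=(1,2)$ in case (i) and $(k,l)=(2,1)$ in case (ii). Then $m_k>m_l$ and $\alpha=t_k/\beta$.

\medskip\noindent
\textbf{1. The threshold.} Since $m_k>m_l$, the equation $f_l(t)=m_k$ has one root on each side of $t_l$. Let $r<t_l$ be the smaller one. Solving the quadratic gives $r=\beta_\diamond$ in case (i) and $r=\beta_*$ in case (ii). As $f_l$ is strictly decreasing on $(0,t_l]$,
\[
r>t_k\quad\Longleftrightarrow\quad t_k<t_l\ \text{ and }\ f_l(t_k)>f_k(t_k).
\]
By \eqref{diff}, the right side reads ``$\sigma<1$ and $a>a_-$'' in case (i), and ``$\sigma>1$ and $a<a_+$'' in case (ii). Therefore
\begin{equation}\label{sharp}
2\beta^\sharp=\max(r,t_k).
\end{equation}
So $\beta>\beta^\sharp$ implies that $\alpha<2$ and that $s=\min(2\beta,t_l)$ lies in $(r,t_l]$, whence $f_l(s)<m_k$.

\medskip\noindent
\textbf{2. Passage to the limit.} Put
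\[
L=\sqrt{2n},\qquad h=m_k-\frac{\ln L}{nt_k},\qquad \tau(x)=x\ind_{\{x\le1\}}.
\]
Then $e^{\beta nh}=b_n$ and $T_n-M\,\E\tau(W)=(\Sn(\beta)-c_n)/b_n$. The function \eqref{g} satisfies $|g(x)|\le C\min(1,x^2)$, so Proposition~\ref{prop}(i) applies with every $p\in(0,2]$.

For the component $l$, take $p=s/\beta$. Since $f_l(s)<m_k=\lim h_n$, both $e^n\E W_l^p$ and $e^n\E g(W_l)$ tend to $0$.

For the component $k$, take $p=\alpha$, that is, $t=t_k$. Then
\[
f_k'(t)=0,\qquad e^n\E W_k^\alpha=e^{ntd}=L,\qquad \beta nd=\frac{\ln L}{\alpha},\qquad\beta\sigma_k\sqrt n=\frac L\alpha,
\]
and \eqref{key} becomes
\[
e^n\,\E g(W_k)=L\;\E\,G\Bigl(\frac{\ln L+L\xi}{\alpha}\Bigr)
=\frac{\alpha}{\sqrt{2\pi}}\int_\R G(y)\exp\Bigl\{-\frac{(\alpha y-\ln L)^2}{2L^2}\Bigr\}\,dy .
\]
The exponential factor is at most $1$ and tends to $1$ for each $y$. The function $G$ is integrable, because $|G(y)|\le C\min(e^{-\alpha y},e^{(2-\alpha)y})$ and $0<\alpha<2$. By dominated convergence and \eqref{mix},
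\[
M\,\E g(W)\to\frac{\alpha}{2\sqrt{2\pi}}\int_\R G(y)\,dy=\frac{\alpha}{2\sqrt{2\pi}}\int_0^\infty g(x)\,x^{-\alpha-1}\,dx,
\]
which is the exponent in \eqref{Lambda}. Proposition~\ref{prop}(ii) applies with $p_k=\alpha$ and $p_l=s/\beta$, and the continuity theorem finishes the proof. \qed

\appendix
\section{The intermediate range}\label{gap}

Theorems~\ref{clt} and~\ref{stable} do not describe the fluctuations for $\beta^+/2<\beta<\beta^\sharp$. In this range they are still normal, but their size is set by the component of smaller variance alone. Panov \cite[Theorem 2.1(ii)]{P} found a regime of this kind in a different mixture model.

\begin{prop}
Let $a_-<a<a_+$, $a\ne a_0$ and $\beta^+/2<\beta<\beta^\sharp$. Let $j$ be the index with $\sigma_j=\min(1,\sigma)$. Put $b_n=e^{\beta nf_j(2\beta)}$, and define $c_n$ from this $b_n$ as in Theorem~\ref{stable}. Then
\[
\frac{\Sn(\beta)-c_n}{b_n}\eql\NN(0,1/2),\qquad n\to\infty.
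\]
\end{prop}

\begin{proof}
Let $j'$ be the other index, let $t=2\beta$, and let $k$ and $r$ be as in Section~\ref{proofstable}. We saw at the end of Section~\ref{prooflln} that $t_{j'}<\beta^+<t_j$. With \eqref{sharp}, this gives $t_{j'}<t<\max(r,t_k)$. If $k=j$, then $r<t_{j'}$, so $t<t_j$ and $f_j(t)\ge m_j>m_{j'}$. If $k=j'$, then $t<r<t_j$, so $f_j(t)>f_j(r)=m_{j'}$. In both cases $f_j'(t)<0$ and $f_j(t)>m_{j'}$.

Take $h=f_j(t)$ and $\tau(x)=x\ind_{\{x\le1\}}$. Proposition~\ref{prop}(i) with $p=t_{j'}/\beta<2$ shows that $e^n\E W_{j'}^p$ and $e^n\E g(W_{j'})$ tend to $0$. With $p=2$, it gives $e^n\E W_j^2=1$ and $e^n\E g(W_j)\to G(-\infty)=-u^2/2$. By \eqref{mix} and \eqref{cf}, the characteristic function of $(\Sn(\beta)-c_n)/b_n$ tends to $e^{-u^2/4}$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BBM}
G.~Ben Arous, L.~Bogachev and S.~Molchanov.
Limit theorems for sums of random exponentials.
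\emph{Probab. Theory Related Fields}, 132:579--612, 2005.

\bibitem{BKL}
A.~Bovier, I.~Kurkova and M.~L\"owe.
Fluctuations of the free energy in the REM and the $p$-spin SK models.
\emph{Ann. Probab.}, 30:605--651, 2002.

\bibitem{Derrida}
B.~Derrida.
Random-energy model: an exactly solvable model of disordered systems.
\emph{Phys. Rev. B}, 24:2613--2626, 1981.

\bibitem{GK}
B.~V.~Gnedenko and A.~N.~Kolmogorov.
\emph{Limit Distributions for Sums of Independent Random Variables}.
Addison-Wesley, 1954.

\bibitem{GM}
M.~Grabchak and S.~Molchanov.
The alloy model: phase transitions and diagrams for a random energy model with mixtures.
Preprint, University of North Carolina at Charlotte, version of February 2019.

\bibitem{K}
Z.~Kabluchko.
Limiting distributions for sums of independent random products.
arXiv:0904.4127, 2009.

\bibitem{LPP}
R.~Lyons, R.~Pemantle and Y.~Peres.
Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes.
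\emph{Ann. Probab.}, 23:1125--1138, 1995.

\bibitem{MP}
S.~Molchanov and V.~Panov.
Limit theorems for the alloy-type random energy model.
arXiv:1802.05071, 2018. Statements and numbering refer to this version.

\bibitem{P}
V.~Panov.
Limit theorems for sums of random variables with mixture distribution.
arXiv:1703.10463, 2017.

\end{thebibliography}

\end{document}
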